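# The Anticipatory Anchor Algorithm: Optimal Gradient Search in Random Two-Player Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, up to logarithmic factors, how many gradient evaluations it takes to solve an $n\times n$ zero-sum game with independent standard normal payoffs. For exploitability $\varepsilon\le n^{-1/2}$ the answer is $\min\{n,(\varepsilon\sqrt n)^{-1/3}\}$. For relative distance $\delta$ from the minimax solution it is $\min\{n,1/\delta\}$. The lower bounds hold for all adaptive randomized algorithms. The upper bounds come from a self-play rule that combines Dahl's lagging anchors, Selten's anticipatory step and a small bonus for rarely played strategies. Without the bonus, the rule converges exponentially on a time scale of about $n$ steps. Anchors alone or anticipation alone need at least about $n^2$.

**Keywords:** two-player zero-sum game, random matrix, lagging anchor, average-case complexity

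## 1. Introduction

The aim of this article is to find out how fast a typical two-player zero-sum game can be solved by players who see only their payoff gradients. By a typical game we mean a large square matrix of independent normal payoffs.

The question comes from Dahl (2002). He introduced the lagging anchor algorithm and proved local convergence to fully mixed solutions. For general matrix games his evidence was experimental: on random matrices, both his rule and the anticipatory rule of Selten (1991) converged exponentially. Random matrices remain a standard test for game solvers. The experiment leaves open how the rate depends on the size of the game, what happens before the exponential phase, and whether some other use of the gradients could do better.

We answer these questions for normal payoffs, up to logarithmic factors. While the number $T$ of gradient evaluations is well below the dimension $n$, the best achievable relative distance to the solution is $1/T$, and the best achievable exploitability is
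$$\frac{1}{\sqrt n\,T^{3}}.$$
In particular, about $\varepsilon^{-2/7}$ evaluations suffice for exploitability $\varepsilon$, whereas the worst-case exponent is $2/3$.

Section 2 reviews earlier work, and Section 3 defines the problem and states the main theorem. Section 4 introduces the algorithm, which Section 5 applies to random games. Section 6 gives the lower bound, and Section 7 concludes. All proofs are in the Appendix.

## 2. Related work

### 2.1. Game theory

In a matrix game $M\in\mathbf R^{n\times n}$, Blue picks a probability vector $v$, Red picks a probability vector $w$, and Red pays Blue $v^TMw$. Almost every matrix has a unique minimax solution. Its two supports have equal size, and each unused pure strategy is a strictly inferior reply (Bohnenblust, Karlin, & Shapley, 1950).

### 2.2. Gradient search in games

Selten's anticipatory rule is the extragradient method of Korpelevich (1976). For bounded payoffs, related methods reach exploitability $\varepsilon$ in $O(\varepsilon^{-1}\log n)$ steps (Nemirovski, 2004; Nesterov, 2005). The worst-case number of matrix-vector products is now known to be $\varepsilon^{-2/3}$ up to logarithms, in sufficiently high dimension (Karmarkar, O'Carroll, & Sidford, 2026; Kornowski & Shamir, 2025; Wu & Fang, 2026).

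Exponential convergence follows from an *error bound*, which limits the distance to the solution by a multiple of a residual (Tseng, 1995; Wei et al., 2021). Restarts make the number of steps linear in this multiple (Gilpin, Peña, & Sandholm, 2012; Applegate et al., 2023). Our Proposition 1 gets the same effect from an anchor.

### 2.3. Random games

The value and the supports of random games have been studied by Berg and Engel (1998), Cosson and Massoulié (2026) and Zhou (2026), among others.

The closest algorithmic result is that of Anagnostides and Sandholm (2024). They bound the number of gradient steps by a polynomial in $n$ times $\log(1/\varepsilon)$, in the more general model of smoothed analysis. Xiong (2025) gives polynomial bounds for a restarted method on random linear programs with a planted optimal basis. Domingo-Enrich, Pedregosa, and Scieur (2020) find average-case optimal methods for bilinear games without constraints. None of these gives matching bounds for games over probability vectors, where the supports have to be discovered.

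Several of our tools are borrowed. The upper bounds use the small-ball method of Mendelson (2015). The lower bound conditions a Gaussian matrix on adaptive queries, as in Simchowitz, El Alaoui, and Recht (2018) and Braverman et al. (2020). It also uses an entropy bound on selection bias of the kind given by Russo and Zou (2016).

## 3. Player representation and evaluation

Let $M$ have independent $N(0,1)$ entries. We rescale so that typical coordinates are of order one:
$$A=M/\sqrt n,\qquad x=nv,\qquad y=nw.$$
The strategy state $z=(x,y)$ lies in the set $Z$ of pairs of nonnegative vectors that each sum to $n$. The minimax solution is $z^*=(x^*,y^*)$. The players' loss gradients form the vector
$$F(z)=(-Ay,\;A^Tx).$$

We evaluate a state in two ways:
$$\operatorname{dist}(z)=\frac{\|z-z^*\|}{\sqrt n},\qquad \operatorname{gap}(z)=\max_i(Mw)_i-\min_j(M^Tv)_j .$$
The first is a relative Euclidean distance, since $\|z^*\|$ is of order $\sqrt n$. The second is the exploitability in the original payoff units. It adds up the two players' shortfalls from the value under Dahl's measure *Geq*.

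In one *round*, an algorithm chooses any $u,u'\in\mathbf R^n$ and is told $A^Tu$ and $Au'$. It may use randomization, unlimited memory and unlimited computation. Let $T_{\rm dist}(n,\delta)$ be the least number of rounds in which some algorithm outputs $z\in Z$ with $\operatorname{dist}(z)\le\delta$, with probability at least $1/2$. Define $T_{\rm gap}(n,\varepsilon)$ in the same way.

Throughout, $n$ is large and $c,C$ are positive absolute constants. We write $X\lesssim Y$ for $X\le Y\log^Cn$, and $X\approx Y$ when this holds in both directions. "With high probability" means with probability tending to one as $n\to\infty$.

**Theorem 1.** *Uniformly for $0<\delta\le1$ and $0<\varepsilon\le n^{-1/2}$,*
$$1+T_{\rm dist}(n,\delta)\approx\min\{n,\;1/\delta\},\qquad 1+T_{\rm gap}(n,\varepsilon)\approx\min\{n,\;(\varepsilon\sqrt n)^{-1/3}\}.$$

## 4. The anticipatory anchor algorithm

Fix $\tau\ge0$ and $\Lambda\ge1$. Each pure strategy $i$ receives the bonus
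$$\beta(z)_i=\max\{0,\;\tau-\Lambda z_i\},$$
and we put $G=F-\beta$. Only rarely played strategies get a bonus, and $\tau=0$ gives the original game.

Let $C_Z$ be the Euclidean projection onto $Z$. With step size $\alpha$, anchor factor $\eta$ and initial anchor $\bar z^0=z^0$, the algorithm is
$$
\begin{aligned}
\hat z^t&=C_Z\big(z^t-\alpha G(z^t)+\alpha\eta(\bar z^t-z^t)\big),\\
z^{t+1}&=C_Z\big(z^t-\alpha G(\hat z^t)+\alpha\eta(\bar z^t-\hat z^t)\big),\\
\bar z^{t+1}&=\bar z^t+\alpha\eta(\hat z^t-\bar z^t).
\end{aligned}\tag{1}
$$
One step takes two rounds, and each player uses only his own gradient.

The map $G$ is *monotone*, meaning that $\langle G(z)-G(z'),z-z'\rangle\ge0$. Let $N_Z(z)$ be the normal cone of $Z$ at $z$, and define the residual
$$\operatorname{res}(z)=\min\{\|r\|:r\in G(z)+N_Z(z)\}.$$
A *rest point* is a state with zero residual. One exists by Brouwer's theorem, and for $\tau=0$ it is $z^*$.

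**Proposition 1.** *Let $G$ be monotone and $\lambda$-Lipschitz with $\lambda\ge1$. Let $\alpha=1/(2\lambda+2)$ and $0<\eta\le1$, and let $z^\circ$ be a rest point. Suppose that*
$$\|z-z^\circ\|\le\kappa\operatorname{res}(z)+b\quad\text{whenever}\quad\|z-z^\circ\|\le2\|z^0-z^\circ\|.$$
*Then*
$$\|z^T-z^\circ\|\le C\exp\Big(-\frac{c\,\alpha\eta T}{1+\kappa^2\eta^2}\Big)\|z^0-z^\circ\|+Cb.$$

## 5. Application to random matrix games

### 5.1. Error bounds

The following picture, which is not used in the proofs, explains the exponents. At distance $\delta$ from the solution, a fraction $\delta$ of the pure strategies are still undecided. Each has a weight and a regret of order $\delta$, so together they cost $\delta^3$ in rescaled payoff. A bonus confined to these strategies is therefore cheap. It still damps every oscillation, because the slow oscillations of a random matrix are spread over all coordinates.

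**Proposition 2.** *There is a $\Lambda=\Lambda(n)\lesssim1$ such that, with high probability, the following hold for all $z\in Z$.*

*(a) $\min\{1,\operatorname{dist}(z)\}\lesssim 1/n+(\sqrt n\operatorname{gap}(z))^{1/3}$.*

*(b) For $\tau=0$ we have $\|z-z^*\|\lesssim n\operatorname{res}(z)$. If $\operatorname{dist}(z)\le\log n$, then also $\|z-z^*\|^2\lesssim\sqrt n\operatorname{res}(z)$.*

*(c) For every power of two $\tau\in[\Lambda/n,1]$, any rest point $z^\circ$ has $\operatorname{gap}(z^\circ)\le\tau^3/\sqrt n$ and $\operatorname{dist}(z^\circ)\le\tau/2$. If $\|z-z^\circ\|\le\sqrt n\log n$, then $\|z-z^\circ\|\lesssim\operatorname{res}(z)/\tau$.*

### 5.2. Convergence rates

We use this $\Lambda$ and the step size of Proposition 1, with $\lambda=3$ when $\tau=0$ and $\lambda=3+\Lambda$ otherwise. The players start from the uniform strategies.

**Proposition 3.** *With high probability, rule (1) has the following properties.*

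*(a) With $\tau=0$ and $\eta=1/n$, we have $\operatorname{dist}(z^T)\le Ce^{-T/T_0}$ for all $T$, where $T_0\lesssim n$.*

*(b) For $1/n\le\delta\le1$, taking $\tau=0$ and a suitable $\eta\approx\delta$ gives $\operatorname{dist}(z^T)\le\delta$ for all $T\ge T_0$, where $T_0\lesssim1/\delta$.*

*(c) With $\eta=\tau$ a power of two in $[\Lambda/n,1]$, we have $\operatorname{gap}(z^T)\le2\tau^3/\sqrt n$ for all $T\ge T_0$, where $T_0\lesssim1/\tau$.*

These statements concern the current strategies, so no averaging is needed. The parameters depend only on $n$ and the target accuracy.

### 5.3. Relation to the two original rules

Selten's rule is (1) with $\eta=\tau=0$. Dahl's rule is
$$z^{t+1}=C_Z(z^t-\alpha F(z^t))+\alpha\eta(\bar z^t-z^t),\qquad \bar z^{t+1}=\bar z^t+\alpha\eta(z^t-\bar z^t),$$
with $0<\alpha\eta<1/2$. Near $z^*$, both rules are affine on the smallest face of $Z$ that contains $z^*$.

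**Proposition 4.** *With high probability, for every choice of their constant parameters, both of these affine maps have spectral radius at least $1-n^{-2}\log^Cn$.*

Combining the two ideas therefore improves the time scale by a factor of about $n$.

## 6. A lower bound for all algorithms

**Proposition 5.** *If an algorithm uses $T$ rounds and achieves $\operatorname{dist}(z)\le\delta$ with probability at least $1/3$, then*
$$T+2\ge c\min\Big\{\frac{1}{\delta\log^{3/2}n},\;\frac n{\log^2n}\Big\}.$$

The proof follows the distance from the solution to the span of the queries. The fraction of its square that one round can remove is limited by the remaining entropy of the supports, divided by $n$. We bound that entropy by comparing two independent games that both agree with all answers so far. The closer an algorithm is to the solution, the less entropy remains, and the slower its progress becomes.

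## 7. Conclusion

We have determined the gradient complexity of square Gaussian games at every accuracy, up to logarithmic factors. Below the cost of reading the whole matrix, it is attained by a self-play rule with one anchor per player.

The logarithmic factors in the upper bounds are large, and we have not optimized them. The proofs assume exact gradients and use the rotation invariance of the normal distribution. Whether the same exponents hold for the uniform payoffs of Dahl's experiments remains open.

## Appendix

**Proof of Proposition 1:** Put $a=\alpha\eta\le1/4$, and mark the next iterate by $+$. The map $G(\cdot)+\eta(\cdot-\bar z)$ is $(\lambda+1)$-Lipschitz. The standard extragradient inequality (Korpelevich, 1976) therefore gives, for all $u\in Z$,
$$\|z^+-u\|^2\le\|z-u\|^2-2\alpha\langle G(\hat z)+\eta(\hat z-\bar z),\hat z-u\rangle-\tfrac34\|z-\hat z\|^2.\tag{2}$$
Let $V=\|z-z^\circ\|^2+\|\bar z-z^\circ\|^2$. Take $u=z^\circ$, use $\langle G(\hat z),\hat z-z^\circ\rangle\ge0$, and expand the anchor update. This gives
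$$V^+\le V-(2a-a^2)\|\hat z-\bar z\|^2-\tfrac34\|z-\hat z\|^2.$$

Let $p$ be the unique point with $\eta(\bar z-p)\in G(p)+N_Z(p)$. The resolvent $\bar z\mapsto p$ is nonexpansive and fixes $z^\circ$. Put $Y=\|z-p\|$. For $u=p$, the inner product in (2) is at least $\eta\|\hat z-p\|^2$, so $\|z^+-p\|^2\le(1-a)Y^2$. Hence $Y^+\le(1-a/2)Y+a\|\hat z-\bar z\|$, and by convexity
$$(Y^+)^2\le(1-a/2)Y^2+2a\|\hat z-\bar z\|^2.$$

Set $\Phi=2V+Y^2$ and $R=\|\hat z-\bar z\|^2+\|z-\hat z\|^2+Y^2$. The two estimates give $\Phi^+\le\Phi-aR/2$. Since $V$ does not increase, the assumed error bound applies to $p$:
$$\|p-z^\circ\|\le\kappa\eta\|\bar z-p\|+b\le\kappa\eta\sqrt{3R}+b.$$
Thus $\Phi\le C(1+\kappa^2\eta^2)R+Cb^2$. Iterating, with $\Phi^0\le C\|z^0-z^\circ\|^2$, proves the claim. □

### The distribution of the solution

Let $I$ and $J$ be the supports of $x^*$ and $y^*$, and let $k$ be their common size. Put $\hat x=x^*/\|x^*\|$ and $\hat y=y^*/\|y^*\|$. We identify $\mathbf R^I$ with the vectors supported on $I$.

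Let $s^*\ge0$ be $F(z^*)$ with each player's smallest entry subtracted from his block. For each of the $2n$ pure strategies $i$, exactly one of $z_i^*$ and $s_i^*$ is positive. We call that coordinate *basic* and the other *nonbasic*. The *margin* of $i$ is $\omega_i=z^*_i+s^*_i$.

Let $A^\circ$ be the *fair* matrix obtained from $A$ by subtracting the constant that makes the value zero. It has the same solution and margins. The fair matrices form a Lipschitz graph over the hyperplane of matrices with entry sum zero. Let $\mathbb Q$ be the probability measure on this graph whose density with respect to surface area is proportional to $\exp(-n\|A^\circ\|_F^2/2)$.

**Lemma 1.** *(a) Under $\mathbb Q$, $k/n\to1/2$ in probability. Given $I$ and $J$, the vectors $\hat x$ and $\hat y$ are independent and uniform on the positive parts of the unit spheres of $\mathbf R^I$ and $\mathbf R^J$. Given these too, the following are independent:*

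- *the block $B=A^\circ_{IJ}$, which has null vectors $\hat x,\hat y$ and acts from $\hat y^\perp$ to $\hat x^\perp$ as a matrix $H$ with density proportional to $\det(H)^2\exp(-n\|H\|_F^2/2)$;*
- *the rows of $N=A^\circ_{I^cJ}$, each distributed as $N(0,\mathrm{Id}/n)$ conditioned on a negative inner product with $\hat y$;*
- *the columns outside $J$, each distributed as $N(0,\mathrm{Id}/n)$ conditioned on a positive inner product with $\hat x$.*

*(b) A property of $A^\circ$ that has high probability under $\mathbb Q$ has high probability under the true distribution.*

**Proof:** (a) Apart from a null set, a matrix is fair with supports $I,J$ exactly when $B$ has rank $k-1$, its null vectors are positive, and the stated sign conditions hold.

Parameterize such $B$ by $(\hat x,\hat y,H)$. A tangent vector has the three orthogonal blocks $dH$, $-\hat x\,(d\hat x)^TH$ and $-H\,d\hat y\,\hat y^T$. The area element is therefore $\det(H)^2\,d\hat x\,d\hat y\,dH$. The sign conditions have probability $4^{-(n-k)}$ whatever $\hat x$ and $\hat y$ are. This gives the conditional laws.

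A standard Gaussian matrix of order $k-1$ has mean squared determinant $(k-1)!$. Integration and the duplication formula show that the probability of support size $k$ is proportional to
$$\binom nk^2\frac{(k-1)!}{2^k\,\Gamma(k/2)^2}\ \propto\ \binom nk^2\frac{\Gamma((k+1)/2)}{\Gamma(k/2)}.$$
The last ratio is of order $\sqrt k$, so $k/n\to1/2$.

(b) We first check that $n\operatorname{val}(M)$ is bounded in probability. As in Cosson and Massoulié (2026), we use Gordon's inequality, here in the form of Thrampoulidis, Oymak, and Hassibi (2015). For compact sets of unit vectors, a continuous function $\psi$ and independent standard Gaussian vectors $g,g'$, it states that
$$\Pr\big[\min_w\max_v(v^TMw+\psi)<0\big]\le2\Pr\big[\min_w\max_v(g^Tv+g'^Tw+\psi)\le0\big].$$
Let $v,w$ range over nonnegative unit vectors, and take $\psi=(R/n)\|v\|_1\|w\|_1$. The event on the left is $\operatorname{val}(M)<-R/n$.

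On the right choose $v=g_+/\|g_+\|$, where subscripts $\pm$ denote positive and negative parts. With high probability $\|v\|_1\ge\sqrt n/2$, and then the min-max is at least
$$\|g_+\|-\big\|\big(g'+\tfrac{R}{2\sqrt n}\mathbf 1\big)_-\big\|.$$
The difference of the squares of these two norms has mean at least $cR\sqrt n$ and variance $O(n)$. The limiting probability is thus at most $C/R^2$. The upper tail is symmetric.

Now put $\xi=\mathbf 1^TM\mathbf 1/n-n\operatorname{val}(M)$, which is a function of $A^\circ$ and is bounded in probability. The projection of $A^\circ$ onto the hyperplane has density proportional to $\exp(-n\|A^\circ\|_F^2/2+\xi^2/2)$. The graph has unit normal $\hat x\hat y^T$, so projection multiplies area by $\chi=(\mathbf 1^T\hat x)(\mathbf 1^T\hat y)/n\le1$. The true law therefore has density
$$\frac{\chi e^{\xi^2/2}}{E_{\mathbb Q}[\chi e^{\xi^2/2}]}$$
with respect to $\mathbb Q$. By (a), $E_{\mathbb Q}\chi\ge c$. Every event $\mathcal E$ thus satisfies $\Pr[\mathcal E]\le\Pr[|\xi|>R]+Ce^{R^2/2}\mathbb Q[\mathcal E]$, which proves (b). □

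Statements below about one player also hold for the other, with $-A^T$ in place of $A$. Let $O_\tau$ be the set of Red strategies $j\notin J$ with $\tau/4\le\omega_j\le\tau/2$.

**Lemma 2.** *With high probability:*

*(a) $\|A\|\le3$, $\ n/3\le k\le2n/3$, $\ \|z^*\|\le C\sqrt n$, and $1/(n\log n)\le\omega_i\le\log n$ for all $i$;*

*(b) for every $\tau>0$, at most $C(n\tau+\log n)$ margins are below $\tau$;*

*(c) $|O_\tau|\ge cn\tau$ for every power of two $\tau\in[n^{-1}\log^2n,\,1]$.*

**Proof:** The bound on $\|A\|$ is standard. Under $\mathbb Q$ we can write $x^*_i=n|g_i|/\|g\|_1$ with $g$ standard Gaussian in $\mathbf R^I$. For Red's $j\notin J$, we have $s^*_j=|g'_j|\,\|x^*\|/\sqrt n$ with further independent standard normals. With high probability, the margins are thus independent half-normal variables multiplied by factors in $[c,C]$. The claims follow from tail bounds, Chernoff's inequality and a union bound over powers of two. □

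### Variations of the solution

A *variation* for Blue is a triple $(h,\sigma,r)$ of vectors in $\mathbf R^n$ such that
$$\mathbf 1^Th=0,\qquad A^Th=\sigma+r+\ell\mathbf 1\quad\text{for some real }\ell.$$
Its basic part is $b=(h_I,\sigma_{J^c})$, and its nonbasic part is $q=(h_{I^c},\sigma_J)$. Let $\|q\|_{1,m}$ be the $\ell_1$-norm of $q$ after deleting its $m$ entries of largest absolute value. Put
$$\operatorname{size}_m=\|h\|+\frac nm\|r\|+\frac{\sqrt n}m\|q\|_{1,m}.$$

**Lemma 3.** *Let $L$ be a sufficiently large fixed power of $\log n$. With high probability, the following hold for all variations and all powers of two $1\le m\le n/20$ and $\tau\le1$.*

*(a) At most $3m$ entries of $b$ exceed $L\operatorname{size}_m/\sqrt n$ in absolute value.*

*(b) If $n\tau\ge Lm$ and $\operatorname{size}_m\le3\|h\|$, then $\sigma_j\le-\|h\|/\sqrt n$ for at least $cn\tau$ indices $j\in O_\tau$.*

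*(c) $\|h\|\le L(n\|r\|+\sqrt n\|q\|_1)$.*

**Proof:** The Gaussian width of a set is $\operatorname{wd}(\mathcal T)=E\sup_{h\in\mathcal T}\langle g,h\rangle$. We use three standard facts (see Vershynin, 2018).

1. Width is additive under sums of sets and does not increase under orthogonal projection. A union of $\nu$ subsets of the unit ball has width at most their largest width plus $C\sqrt{\log\nu}$.
2. For subsets $\mathcal U,\mathcal T$ of unit balls and a standard Gaussian matrix $\Gamma$, Chevet's inequality gives $E\sup\langle u,\Gamma h\rangle\le C(\operatorname{wd}\mathcal U+\operatorname{wd}\mathcal T)$. The same bound holds for $\sqrt p\,Q$ in place of $\Gamma$, where $Q$ is a uniform orthogonal matrix of order $p$. This follows from Jensen's inequality and the polar decomposition of $\Gamma$.
3. For a 1-Lipschitz function $\varphi$, a symmetric set $\mathcal T$ and $\nu$ independent standard Gaussian vectors $g_j$, symmetrization and contraction give
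$$E\sup_{h\in\mathcal T}\Big|\sum_j\big(\varphi(\langle g_j,h\rangle)-E\varphi(\langle g_j,h\rangle)\big)\Big|\le4\sqrt\nu\operatorname{wd}(\mathcal T).$$

Variations are the same for $A$ and $A^\circ$, so by Lemma 1 we may do the probability estimates under $\mathbb Q$. There are $O(\log^2n)$ relevant pairs $(m,\tau)$. By Markov's inequality, bounds in expectation hold for all of them with high probability, at the cost of a factor $\log^3n$.

*Step 1: inverting the support block.* For $m\ge0$, let $K$ be the pseudoinverse of $B^T$ with the $m$ smallest nonzero singular values discarded. Put $p=k-1$. By Lemma 1, $nH^TH$ is a Wishart matrix of order $p$ with $p+2$ degrees of freedom. Adding $m$ independent Gaussian rank-one terms gives a Wishart matrix whose inverse has mean trace $p/(m+1)$. By interlacing,
$$E\|K\|_F^2\le np/(m+1).\tag{3}$$

Define vectors in $\mathbf R^I\times\mathbf R^{I^c}$, one for each entry of $q$:
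$$d_j=(Ke_j,0)\quad(j\in J),\qquad d_i=(-KN^Te_i,\,e_i)\quad(i\notin I).$$
The law of $H$ is invariant under rotations on either side. Since $K\hat y=0$, the conditioning of the rows of $N$ does not affect $KN^T$. Spherical and Gaussian concentration bound all these vectors by $1+C\|K\|_F\sqrt{(\log n)/n}$. Hence, with high probability,
$$\|K\|_F\lesssim n/\sqrt{m+1},\qquad \|d_i\|\lesssim\sqrt{n/(m+1)}.$$

On $J$, the defining equation reads $B^Th_I=\sigma_J+r_J+\ell\mathbf 1-N^Th_{I^c}$. Applying $K$ gives
$$h=h_0+(Kr_J,0)+\ell\,(K\mathbf 1,0)+\sum_iq_id_i,\tag{4}$$
where $h_0$ lies in the span of $\hat x$ and the $m$ discarded singular vectors.

*Step 2: proof of (c).* Take $m=0$. Multiplying the defining equation by $y^*$ gives $n|\ell|\le\|q\|_1\log n+C\sqrt n\|r\|$. Let $\Pi$ be the projection onto $\hat x^\perp$. Since $\mathbf 1^Th=0$ and $\mathbf 1^T\hat x\ge c\sqrt n$, we have
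$$\|\Pi h\|\ge c\|h\|.\tag{5}$$
Apply $\Pi$ to (4). This removes $h_0$, and the bounds of Step 1 give (c).

*Step 3: a width bound.* Let $\mathcal T$ be the set of $h$ in the unit ball for which $(A^\circ)^Th=\sigma+r+\ell\mathbf 1$ has a solution with $\|r\|\le m/n$ and $\|q\|_{1,m}\le m/\sqrt n$. Here we do not require $\mathbf 1^Th=0$. The set $\mathcal T$ depends only on the columns in $J$.

Fix the $m$ deleted entries of $q$. By (4), $h$ lies in the sum of a subspace of dimension at most $2m+2$ and the set
$$\mathcal S=\tfrac mn\,K(\text{unit ball})+\tfrac m{\sqrt n}\operatorname{conv}\{\pm d_i\}.$$
Step 1 gives $\operatorname{wd}(\mathcal S)\lesssim\sqrt m$. Split $h$ into its projections on the subspace and on its complement. The first has norm at most one, and the second lies in the projection of $\mathcal S$. A union over at most $n^m$ choices of deleted entries gives
$$\operatorname{wd}(\mathcal T)\lesssim\sqrt m.\tag{6}$$

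*Step 4: proof of (a).* Normalize so that $\operatorname{size}_m=1$. Then $h\in\mathcal T$. At most $2m\le n/10$ indices $j\in J$ have $|\sigma_j|>1/\sqrt n$, while $\|A^Th-r\|\le4$. Since $|J|\ge n/3$, it follows that $|\ell|\le C/\sqrt n$.

By Lemma 1, for $j\notin J$,
$$\sqrt n\,\sigma_j=\langle g_j,\Pi h\rangle+\omega_j\frac{\sqrt n\,\langle\hat x,h\rangle}{\|x^*\|}-\sqrt n\,\ell-\sqrt n\,r_j,\tag{7}$$
where the $g_j$ are independent standard Gaussian vectors, independent of $\mathcal T$ and the margins. The second term is at most $\omega_j$ in absolute value. The last term exceeds one in absolute value for at most $m$ indices.

Apply fact 2 with $\mathcal U$ the set of $m$-sparse unit vectors, whose width is at most $C\sqrt{m\log n}$. By (6), the $m$-th largest of the numbers $|\langle g_j,\Pi h\rangle|$ is $\lesssim1$, uniformly on $\mathcal T$. This handles $\sigma_{J^c}$, with $2m$ exceptions.

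For $h_I$, replace $B$ by $QB$, where $Q$ is an independent uniform orthogonal map of $\mathbf R^I$ that fixes $\hat x$. This preserves the law of $(B,N)$ and rotates the set $\{\Pi h_I:h\in\mathcal T\}$ by $Q$. By fact 2, the $m$-th largest absolute entry of $\Pi h_I$ is $\lesssim1/\sqrt n$, uniformly on $\mathcal T$. All entries of $\hat x$ satisfy the same bound, so (a) follows.

*Step 5: proof of (b).* Keep the normalization. Now $1/3\le\|h\|\le1$, so $\|\Pi h\|\ge c$ by (5). For $j\in O_\tau$, the two middle terms of (7) total at most a constant $C_0$ in absolute value.

Let $\varphi$ equal one below $-C_0-3$, equal zero above $-C_0-2$, and be linear in between. Then $E\varphi(\langle g_j,\Pi h\rangle)\ge c_1>0$. By fact 3 and (6), the sum over $O_\tau$ differs from its mean by $\lesssim\sqrt{m|O_\tau|}$, uniformly in $h$. If $L$ is large enough, at least $c_1|O_\tau|/2$ indices therefore have $\langle g_j,\Pi h\rangle\le-C_0-2$. Discard the at most $m$ indices with $\sqrt n|r_j|>1$. The others have $\sqrt n\sigma_j\le-1$, and Lemma 2(c) completes the proof. □

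### Error bounds and convergence rates

Call $(z,s,r)$ *admissible* if $z\in Z$, $s\ge0$, and $F(z)-s-r$ is constant on each player's block. An example is $(z^*,s^*,0)$.

The difference of two admissible triples gives a variation for each player. Blue's consists of the change in $x$ and the changes in Red's blocks of $s$ and $r$. Together, the parts $b$ and $q$ of the two variations list the changes in all basic and nonbasic coordinates. Since $F$ is skew-symmetric,
$$\langle\Delta z,\Delta s\rangle=-\langle\Delta z,\Delta r\rangle.\tag{8}$$
When we compare with $(z^*,s^*,0)$, we have $q\ge0$, and (8) becomes
$$W:=\sum_i\omega_iq_i=\langle z,s\rangle+\langle z-z^*,r\rangle.\tag{9}$$

**Lemma 4.** *On the events of Lemmas 2 and 3, every admissible triple satisfies*
$$\min\{1,\operatorname{dist}(z)\}\lesssim\frac1n+\Big(\frac{\|r\|}{\sqrt n}\Big)^{1/2}+\Big(\frac Wn\Big)^{1/3},\tag{10}$$
$$\|z-z^*\|\lesssim n\|r\|+n^{3/2}W.\tag{11}$$

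**Proof:** Inequality (11) follows from Lemma 3(c) and $\|q\|_1\le Wn\log n$.

For (10), let $\delta$ be its left side. We may assume $\delta\ge L^2/n$ and, by symmetry, that Blue's variation has $\|h\|\ge\delta\sqrt n/2$. Choose powers of two $\tau\in(\delta/4,\delta/2]$ and $m\in(n\tau/(2L),\,n\tau/L]$.

Since $s\ge0$, every $j\in O_\tau$ has $\sigma_j\ge-\tau/2>-\|h\|/\sqrt n$. Lemma 3(b) then forces $\operatorname{size}_m>3\|h\|$. By Lemma 2(b), at most $m$ margins are below $cm/n$, so $\|q\|_{1,m}\le CWn/m$. Therefore
$$\delta\sqrt n\lesssim\frac{\|r\|}{\delta}+\frac{W}{\delta^2\sqrt n},$$
which gives (10). □

**Proof of Proposition 2:** (a) Take $r=0$, and let $s$ be $F(z)$ with each block's minimum subtracted. Then $W=\langle z,s\rangle=n^{3/2}\operatorname{gap}(z)$, and (10) applies.

For (b) and (c), choose $r\in G(z)+N_Z(z)$ of norm $\rho=\operatorname{res}(z)$. This gives an admissible triple with $s=\beta(z)+\nu$, where $\nu\ge0$ and $\langle\nu,z\rangle=0$.

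(b) Put $D=\|z-z^*\|$. Here $\langle z,s\rangle=0$, so $W\le D\rho$. We distinguish three cases.

- If $D$ is at most a suitable power of $\log n$ times $n^{-1/2}$, then (11) gives $D\lesssim n\rho$, and hence $D^2\lesssim\sqrt n\rho$.
- If $D$ is larger than this but at most $\sqrt n$, the term $1/n$ in (10) can be absorbed. This gives $D^2\lesssim\sqrt n\rho$, and hence $D\lesssim n\rho$.
- If $D>\sqrt n$, then (10) gives $n\lesssim D\rho$. Both claims follow, using $D\le2n$ and $D\le\sqrt n\log n$ respectively.

(c) Enlarge $L$ so that it also bounds the factor in (10). Set
$$\Lambda=L^{15},\qquad\tau_0=\tau/L^5,\qquad\tau_1=\tau/L^2.$$
Each pair $(z_i,s_i)$ lies on the nonincreasing curve on which either
$$s_i>0\ \text{ and }\ z_i=(\tau-s_i)_+/\Lambda,\qquad\text{or}\qquad s_i=0\ \text{ and }\ z_i\ge\tau/\Lambda.\tag{12}$$

*The cost of the bonus.* By (12), $z_is_i\le\tau^2/\Lambda$, and a nonzero product has both factors at most $\tau$. If $\omega_i\ge2\tau$, this gives $z_is_i\le\omega_iq_i/2$. At most $Cn\tau$ margins are smaller than $2\tau$. Thus $\langle z,s\rangle\le Cn\tau_0^3+W/2$, and (9) gives
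$$W\le Cn\tau_0^3+2\rho\|z-z^*\|.\tag{13}$$
For a rest point, with triple $(z^\circ,s^\circ,0)$, we get
$$n^{3/2}\operatorname{gap}(z^\circ)\le\langle z^\circ,s^\circ\rangle\le Cn\tau_0^3.$$
By (10), $\operatorname{dist}(z^\circ)\le CL\tau_0$. This proves the first two claims.

*Far from the rest point.* From now on put $D=\|z-z^\circ\|$. Suppose $\tau\sqrt n\le D\le\sqrt n\log n$. Then $\|z-z^*\|$ lies between $D/2$ and $2D$. Substitute (13) in (10) and absorb the terms $L/n$ and $CL\tau_0$. This gives $D^2\lesssim\sqrt n\rho$, and hence $D\lesssim\rho/\tau$.

*Near the rest point.* Suppose $D\le\tau\sqrt n$. Choose a power of two $m_0\in[n\tau_0,2n\tau_0)$. By (13) and Lemma 2(b), the variations from $z^*$ to $z^\circ$ have $\operatorname{size}_{m_0}\le CL\tau_0\sqrt n$. By Lemma 3(a), all but $6m_0$ basic coordinates at $z^\circ$ are within $\tau_1$ of their margins.

Call $i$ *firm* if it has this property and $\omega_i\ge3\tau_1$. There is a power of two $m\in[n\tau_1,Cn\tau_1]$ that bounds the number of indices that are not firm. Note that $n\tau\ge Lm$.

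Now consider the variations from $z^\circ$ to $z$. Put $p_i=|\Delta z_i||\Delta s_i|$. By (12), $\Delta z_i\Delta s_i\le0$, so (8) gives $\sum_ip_i\le D\rho$. For a firm index, the basic coordinate at $z^\circ$ is at least $2\tau_1$, and we can bound the nonbasic change $q_i$ as follows.

- If $z_i^*>0$, then $q_i\ne0$ requires $z_i\le\tau/\Lambda\le\tau_1$. Hence $|q_i|\le p_i/\tau_1$.
- If $z_i^*=0$ and $\omega_i\ge2\tau$, then $q_i\ne0$ requires $s_i<\tau$. Again $|q_i|\le p_i/\tau_1$.
- If $z_i^*=0$ and $\omega_i<2\tau$, there are two possibilities. If $s_i=0$, then $|q_i|\le p_i/\tau_1$. If $s_i>0$, then (12) gives $|\Delta z_i|\le|\Delta s_i|$, so $|q_i|\le\sqrt{p_i}$.

The third case covers at most $Cn\tau$ indices. Hence
$$\|q\|_{1,m}\le D\rho/\tau_1+C\sqrt{n\tau D\rho}.$$

By symmetry, assume that Blue's variation has $\|h\|\ge D/2$. If $\operatorname{size}_m>3\|h\|$, then
$$D\le\frac\rho{\tau_1}+\frac{D\rho}{\sqrt n\,\tau_1^2}+\frac{C\sqrt{\tau D\rho}}{\tau_1}.$$
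Since $D\le\tau\sqrt n$, this gives $D\le CL^4\rho/\tau$.

Otherwise, Lemma 3(b) provides $cn\tau$ indices $j\in O_\tau$ with $\Delta s_j\le-D/(2\sqrt n)$. At least half of them are firm, and these have $0<s_j^\circ<\tau$. For them, (12) gives $\Delta z_j\ge|\Delta s_j|/\Lambda$. Thus $D\rho\ge\sum_jp_j\ge c\tau D^2/\Lambda$, and again $D\lesssim\rho/\tau$. □

**Proof of Proposition 3:** The initial state is within $C\sqrt n$ of the rest point. Proposition 2 therefore supplies the error bounds needed in Proposition 1.

For (a), take $\kappa\lesssim n$ and $b=0$.

For (b), the inequality $\|z-z^*\|^2\lesssim\sqrt n\operatorname{res}(z)$ allows $\kappa=1/\eta$ and $b\lesssim\eta\sqrt n$. Let $\eta$ be $\delta$ divided by a large enough power of $\log n$.

For (c), take $\kappa\lesssim1/\tau$ and $b=0$. Since $\tau\ge1/n$, the distance $\|z^T-z^\circ\|$ stays below $\tau^3/6$ after $\lesssim1/\tau$ steps. The gap is $(6/\sqrt n)$-Lipschitz, which finishes the proof. □

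**Proof of Proposition 4:** On the tangent space of the face, the projected map $F$ has eigenvalues $\pm\mathrm i\mu$. Here $\mu$ runs over the singular values of $B$ compressed to $\mathbf 1^\perp$ on both sides.

For Dahl's rule put $a=\alpha\eta$. Each $\mu$ contributes the block
$$\begin{pmatrix}1-a+\mathrm i\alpha\mu&a\\a&1-a\end{pmatrix}.$$
If the spectral radius is at most one, every such determinant has modulus at most one. This forces $\alpha^2\mu_{\max}^2\le8a$. The eigenvalues of a block are $1-a+\mathrm i\alpha\mu/2\pm\sqrt{a^2-\alpha^2\mu^2/4}$, and one of them has real part at least $1-\alpha^2\mu^2/(4a)$. The spectral radius is therefore at least $1-2\mu_{\min}^2/\mu_{\max}^2$.

Selten's rule has eigenvalues $1-\alpha^2\mu^2\pm\mathrm i\alpha\mu$. A spectral radius of at most one forces $\alpha\mu_{\max}\le1$, and the same bound follows.

By interlacing, $\mu_{\max}$ is at least the third largest singular value of $H$, which exceeds a constant with high probability. Also, $\mu_{\min}$ is at most the smallest singular value of $H$. The diagonal entries of $(nH^TH)^{-1}$ are distributed as $1/\chi^2_3$, so its trace is at least $p/(2\log n)$ with high probability. By (3), its eigenvalues beyond the largest $\lceil\log^3n\rceil$ sum to at most $p/\log^2n$ with high probability. Its largest eigenvalue is then at least $cn/\log^4n$, so $\mu_{\min}\lesssim1/n$. □

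### The lower bound

We treat the algorithm's random seed as part of its history. At the cost of two rounds, we may assume that its first query is $(\mathbf 1,\mathbf 1)$ and its last query is its output. We orthonormalize the queries on each side, replacing a redundant query by any new direction.

After $t\ge1$ rounds, let $U$ and $U'$ be the spans of the queries, and let $P$ and $P'$ project onto their orthogonal complements. The history determines $A-PAP'$. Given the history, $PAP'$ has independent $N(0,1/n)$ entries in orthonormal bases of $U^\perp$ and $U'^\perp$. This follows by induction, since each product reveals one row or column of the remaining block in a basis determined by the past.

A *candidate* is a pair $S=(I,J)$ with $n/3\le|I|=|J|\le2n/3$. Let $x^S\in\mathbf R^I$ be the almost surely unique vector with sum $n$ for which $A^Tx^S$ is constant on $J$. It need not be nonnegative. For the true supports $S^*$, it equals $x^*$.

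**Lemma 5.** *Condition on a history with $1\le t\le n/12$, and fix a candidate $S$.*

*(a) For any unit vector $\zeta\perp U'$ determined by the history and $S$,*
$$\langle Px^S,A\zeta\rangle^2\le Y_S\|Px^S\|^2/n,$$
*where $Y_S$ is stochastically dominated by $\chi^2_2$.*

*(b) Let $u\perp U$ be a unit vector determined by the history, and let $P^+=P-uu^T$. Outside an event of probability at most $e^{-n}$ that is common to all candidates,*
$$\langle x^S,u\rangle^2\le CY_S\|P^+x^S\|^2/n,$$
*where again $Y_S$ is stochastically dominated by $\chi^2_2$.*

**Proof:** (a) The vector $x^S$ spans the solutions in $\mathbf R^I$ of the equations $x^TA\xi=0$, for $\xi\in\mathbf R^J\cap\mathbf 1^\perp$. Keep only the equations with $\xi\perp\zeta$. Their solution space $\mathcal X$ contains $x^S$ and has dimension at most two. It is determined by the restriction of $A$ to $\zeta^\perp$, and is thus independent of $PA\zeta\sim N(0,P/n)$. Let $Y_S$ be $n$ times the squared norm of the projection of $PA\zeta$ onto $P\mathcal X$.

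(b) Let $\gamma_J$ be the projection of $A^Tu$ onto $\mathbf R^J\cap(A^TU+U')^\perp$. This subspace is determined by the history and has dimension at least $n/6$. Hence $n\|\gamma_J\|^2$ is chi-squared with at least $n/6$ degrees of freedom, and
$$\Pr[\|\gamma_J\|\le c]\le(6ec^2)^{n/12}$$
for small $c$. A union bound over $2^n$ sets $J$ shows that all $\|\gamma_J\|$ exceed a suitable $c$, except with probability $e^{-n}$.

Put $\zeta=\gamma_J/\|\gamma_J\|$. It is supported on $J$ and orthogonal to $\mathbf 1$ and to $A^TU$. Therefore
$$0=\langle x^S,A\zeta\rangle=\langle x^S,u\rangle\|\gamma_J\|+\langle P^+x^S,A\zeta\rangle.$$
Apply the argument of (a) to the last term, after adding $A^Tu$ to the history. □

**Proof of Proposition 5:** We may assume $T+2\le n/12$. Let $\mathcal G$ be the event of Lemma 2, and define
$$e_t^2=(\|Px^*\|^2+\|P'y^*\|^2)/n.$$
On $\mathcal G$, each player leaves a third of his strategies unused, so $e_1^2\ge2/3$. If the algorithm succeeds, then $e_{T+2}\le\delta$.

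There are at most $4^n$ candidates. By Lemma 5(b) and a union bound, with high probability $e_{t+1}\ge c_0e_t$ in every round. Put $a=2\delta/c_0$. We may assume $a<1/2$, since otherwise the claim is trivial.

Let $\mathcal E_t=\mathcal G\cap\{e_t\le a\}$. With probability at least $1/4$, the event $\mathcal G$ holds, the first $e_t$ that is at most $a$ is at least $2\delta$, and the last is at most $\delta$. Hence
$$\sum_{t=1}^{T+1}E\big[(e_t^2-e_{t+1}^2)\mathbf 1_{\mathcal E_t}\big]\ge ca^2.\tag{14}$$

*Progress is limited by entropy.* Condition on the history after $t$ rounds. Let $\pi$ be the conditional probability of $\mathcal E_t$, which we may assume positive. Write $\bar E$ for expectation conditioned also on $\mathcal E_t$. Let $\mathcal H$ be the entropy of $S^*$ under this conditioning, and put
$$\theta=(\mathcal H+\log(2/\pi))/n.$$

In Lemma 5(b), replace $P^+$ by $P$ and add $n$ to $Y_S$ on the exceptional event. The inequality then always holds. In both parts of the lemma we have $Ee^{Y_S/8}\le2$. Jensen's inequality on the event $\mathcal E_t\cap\{S^*=S\}$ gives
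$$E[Y_S\mid\mathcal E_t,\,S^*=S]\le8\log\frac2{\Pr[\mathcal E_t,\,S^*=S]}.$$
Averaging over $S$ gives $\bar EY_{S^*}\le8n\theta$. Applied to the next query of each player, this yields
$$\bar E(e_t^2-e_{t+1}^2)\le C\theta a^2.\tag{15}$$

Conditional means are determined by the history, so we may also take $u$ and $\zeta$ in their directions. This gives
$$\|\bar EPx^*\|,\ \ \|\bar EP'y^*\|,\ \ \|\bar EP'A^TPx^*\|,\ \ \|\bar EPAP'y^*\|\ \le\ Ca\sqrt{n\theta}.\tag{16}$$

*Entropy is limited by distance.* Draw two independent games $A$ and $\tilde A$, each conditioned on the history and on $\mathcal E_t$. Denote their solutions and regrets by $(z,s)$ and $(\tilde z,\tilde s)$. Direct substitution gives
$$\langle\tilde z,s\rangle+\langle z,\tilde s\rangle=x^T(A-\tilde A)\tilde y-\tilde x^T(A-\tilde A)y.\tag{17}$$
Here $A-\tilde A=P(A-\tilde A)P'$. By independence and (16), the mean of the right side is
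$$2\langle\bar EP'A^TPx^*,\,\bar EP'y^*\rangle-2\langle\bar EPx^*,\,\bar EPAP'y^*\rangle\le Cn\theta a^2.$$

The left side of (17) is the sum of $\omega_i\tilde\omega_i$ over the strategies used in exactly one of the two solutions. Let $d$ be their number. If $d\ge C\log n$, Lemma 2(b) shows that at least $d/2$ of them have both margins above $cd/n$. The sum is then at least $cd^3/n^2$. By Jensen's inequality,
$$\bar Ed\le C\log n+Cn(\theta a^2)^{1/3}.$$

Some fixed pair of supports differs from $S^*$ in at most $\bar Ed$ places on average. Give each subset $\Delta$ of the $2n$ strategies the weight $(2n)^{-|\Delta|}$. These weights sum to at most $e$, so Gibbs' inequality yields $\mathcal H\le1+\log(2n)\,\bar Ed$. Consequently,
$$\theta\le C\,\frac{\log^2n+\log(2/\pi)}n+C(\theta a^2)^{1/3}\log n,$$
which implies
$$\theta\le C\Big(a\log^{3/2}n+\frac{\log^2n+\log(2/\pi)}n\Big).$$

Insert this in (15), multiply by $\pi$, and use $\pi\log(2/\pi)\le1$. Each term of (14) is then at most $Ca^2(a\log^{3/2}n+n^{-1}\log^2n)$. The proposition follows. □

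**Proof of Theorem 1:** In $n$ rounds an algorithm can read the whole matrix. The other upper bounds are Proposition 3(b) and 3(c). In the latter, take $\tau$ to be the largest power of two with $2\tau^3\le\varepsilon\sqrt n$. If $\tau<\Lambda/n$, the bound $n$ already suffices.

The lower bound on $T_{\rm dist}$ is Proposition 5. For $T_{\rm gap}$, suppose an algorithm achieves $\operatorname{gap}(z)\le\varepsilon$ with probability at least $1/2$. By Proposition 2(a), it achieves $\min\{1,\operatorname{dist}(z)\}\le\delta$ with probability at least $1/3$, for some $\delta\lesssim1/n+(\varepsilon\sqrt n)^{1/3}$. If $\delta<1$, Proposition 5 applies. If $\delta\ge1$, the claimed lower bound is trivial. □
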